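# Optimal Norm Dependence in Stochastic Quadrature for Approximate Maximum-Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic quadrature estimates the partition function of an undirected graphical model on any graph, at a cost controlled by the $\ell_1$-norm of its parameters. We determine which $\ell_p$-norms can play this role, and at what price. For pairwise models of dimension $d$ with $\|\theta\|_p\le R$, where $1\le p<2$ and $R\ge1$, we obtain a $(1\pm\epsilon)$-approximation in $e^{O(R^p/(2-p))}\,d\,\epsilon^{-2}\ln(1/\epsilon)$ steps. The finite state spaces and the external fields are arbitrary. For centered models of order $r$, the method covers all $p<r/(r-1)$, with leading factor $e^{O(R^\gamma)}$ and
$$\gamma=\frac{p(2-p)}{r-(r-1)p}.$$
Under randomized Gap-ETH, neither this factor nor the range of $p$ can be improved. The estimator uses no Markov chain. It also yields marginals and log-likelihoods with bounded error.

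## 1 INTRODUCTION

Likelihood-based learning of an undirected model requires its partition function, which is hard even to approximate in general. Regularization, however, keeps the parameter vector $\theta$ inside a norm ball. It is therefore natural to ask how the cost of inference depends on that norm.

Stochastic Clenshaw-Curtis quadrature (SCCQ) addresses this question for $\|\theta\|_1$ (Piatkowski and Morik, 2016). It replaces the exponential function by a degree-$k$ polynomial and samples the monomials. Piatkowski and Morik (2018) reduce the cost of one sample to $O(k^4+kn+m)$ for $n$ vertices and $m$ edges. The number of samples in their error bound, however, can grow like $m^{2k}$, and $k$ grows with $\|\theta\|_1$.

Other guarantees are of three kinds. Methods for weak interactions require a high-temperature condition at every vertex (Barvinok, 2024; Yin and Zhang, 2026). Convex hierarchies apply under a Frobenius norm bound, and give the log-partition function to leading order (Jain et al., 2019). The closest result to ours is due to Koehler et al. (2022), who obtain relative error $\epsilon$ for Ising models with few outlying eigenvalues. For $\|\theta\|_p\le R$ and $p\le2$, their Theorem 1.1 gives runtime $(nR)^{O(R^p)}\epsilon^{-2}$ after a diagonal shift. The degree of this polynomial grows with the norm, and the theorem is restricted to binary pairwise models.

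This paper makes the following contributions:

- We give an estimator whose total runtime is linear in the dimension whenever $\|\theta\|_p$ is bounded and $p<r/(r-1)$. It applies to all finite state spaces and every fixed order $r$. For pairwise models and $p<2$, it replaces $(nR)^{O(R^p)}$ by $e^{O(R^p)}d$, at the cost of one factor $\ln(1/\epsilon)$.
- We derive error bounds for all marginals and for the log-likelihood.
- We prove matching conditional lower bounds for every $r$ and $p$.

The case $p=1$ of the upper bound also follows from plain Monte Carlo sampling. The substance lies in $p>1$, where $\|\theta\|_p$ can stay bounded while $\|\theta\|_1$ grows polynomially.

## 2 NOTATION AND BACKGROUND

**Graphical Models:** Let $V=[n]$, let $\mathcal X=\prod_v\mathcal X_v$ be finite, and let $\mathcal C$ be a family of nonempty cliques of size at most $r$, where $r\ge2$ is fixed. The overcomplete parameter consists of one table $\theta_C:\mathcal X_C\to\mathbb R$ per clique. For a strictly positive product distribution $\nu=\bigotimes_v\nu_v$, put
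$$H(x)=\sum_{C}\theta_C(x_C),\qquad Z=\mathbb E_\nu e^{H},\qquad \pi(x)=\frac{\nu(x)e^{H(x)}}{Z}.$$
Uniform $\nu$ gives the usual partition function divided by $|\mathcal X|$. We write
$$\|\theta\|_p^p=\sum_C\sum_{x_C}|\theta_C(x_C)|^p,\qquad d=\sum_v|\mathcal X_v|+\sum_C|\mathcal X_C|.$$
An arithmetic operation, an exponential, a logarithm and a uniform draw each count as one step.

**Centered Potentials:** A function of independent variables $(w_u)_{u\in T}$ is *centered on $T$* if integrating out any single one of them gives zero. Constants are centered on $\emptyset$. A model is *centered* if each $\theta_C$ is centered on $C$ under $\nu$. It is *admissible* if it is centered or if $r=2$.

All pairwise models are thus admissible. Their vertex parameters can be moved into $\nu$, so only edge parameters count towards the norm.

For uniform $\nu$, every spin polynomial $\sum_CJ_C\prod_{v\in C}x_v$ on $\{\pm1\}^n$ is centered. Moreover, any model with uniform $\nu$ can be centered by expanding $\prod_{v\in C}(\mathbb E_v+(I-\mathbb E_v))\theta_C$ and splitting off the constant, where $\mathbb E_v$ averages over $x_v$. This multiplies $\|\theta\|_1$ by at most $3^r$ and $d$ by at most $2^r$. Hence, the case $p=1$ includes all discrete models of fixed order treated by SCCQ.

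**Moment Inequalities:** Until Section 5, we assume $1\le p<r/(r-1)$ and $R\ge1$, and set
$$\kappa=r-(r-1)p\in(0,1],\qquad \gamma=p(2-p)/\kappa,\qquad \rho=R^{p/\kappa}.$$
Constants $c_r$ depend only on $r$, and constants $c,c_1,c_2$ only on $r$ and $p$. They are effective, and $c_r$ and $c$ may change between occurrences.

For martingale differences $M_u$, we use two known bounds:
$$\mathbb E\Big|\sum_uM_u\Big|^p\le2\sum_u\mathbb E|M_u|^p\quad(1\le p\le2),\qquad \Big\|\sum_uM_u\Big\|_{L^j}^2\le(j-1)\sum_u\|M_u\|_{L^j}^2\quad(j\ge2).$$
They are due to von Bahr and Esseen (1965) and Rio (2009), respectively. The following consequences are standard in form.

**Lemma 1 (Centered Sums)** *Let $w_1,\dots,w_n$ be independent, and let $f=\sum_{|T|\le s}f_T(w_T)$, where $s\le r$ and $f_T$ is centered on $T$. Put $B^p=\sum_T\|f_T\|_\infty^p$.*

*(a) $\mathbb E|f|^p\le4^s\sum_T\mathbb E|f_T|^p$.*

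*(b) $\|f\|_{L^j}\le c_rB\,j^{s(1-1/p)}$ for all $j\ge2$.*

*(c) If $B\le2rR$, then $\mathbb Ee^{|f|}\le e^{c\rho}$.*

**Proof.** Write $f=f_\emptyset+\sum_uM_u$ with $M_u=\sum_{\max T=u}f_T$. The $M_u$ are martingale differences. Given $w_u$, each $M_u$ is a sum of the same type as $f$, with $s-1$ in place of $s$. Induction on $s$, with a factor 2 for separating $f_\emptyset$, gives (a) and
$$\|f\|_{L^j}^2\le(2j)^s\sum_T\|f_T\|_\infty^2.\tag{1}$$

For (b), let $t=Bj^{-s/p}$. The terms with $\|f_T\|_\infty>t$ have total sup-norm at most $B^pt^{1-p}=Bj^{s(1-1/p)}$. By (1), the other terms contribute at most $((2j)^sB^pt^{2-p})^{1/2}=2^{s/2}Bj^{s(1-1/p)}$.

For (c), put $a=\kappa/p=1-r(1-1/p)$. By (b) and $j!\ge(j/e)^j$, we have $\mathbb E|f|^j/j!\le(c\rho/j)^{aj}$ for all integers $j\ge1$. Each such term is at most $e^{c\rho}$, and at most $2^{-aj}$ once $j\ge2c\rho$. Summing over $j$ proves the claim. ∎

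## 3 FAST STOCHASTIC QUADRATURE

We first state the main result. The remainder of the section constructs and analyzes the estimator.

**Theorem 1 (Error Bound and Complexity)** *Let $1\le p<r/(r-1)$, $R\ge1$ and $\epsilon,\delta\in(0,\frac12]$. For every admissible model with $\|\theta\|_p\le R$, an estimate $\hat Z>0$ with*
$$\mathbb P\big[|\hat Z-Z|\le\epsilon Z\big]\ge1-\delta$$
*can be computed in*
$$e^{cR^\gamma}\,d\,\epsilon^{-2}\ln(1/\epsilon)\ln(1/\delta)$$
*steps. For $r=2$, we have $\gamma=p$ and $c=O(1/(2-p))$.*

As an example, take a pairwise model with bounded state spaces, maximum degree $D\ge3$, and edge parameters of size $O(1/D)$, at any fixed temperature. Its $\ell_1$-norm can be of order $n$. The choice $p=2-1/\ln D$ gives a leading factor of only $\exp(O(n\ln D/D))$.

### 3.1 COMPUTATIONAL COMPLEXITY

A faster tuple sampler alone would not give Theorem 1. In SCCQ, a consistent tuple of $i$ cliques and their states has mass $|\mathcal C|^{-i}/|\mathcal X_{C_1\cup\dots\cup C_i}|$. It can thus be drawn in $O(ri)$ steps: choose $i$ independent uniform cliques, and give each vertex a uniform state when it first appears. But the sample size in Theorem 2 of Piatkowski and Morik (2018) still contains the factor $(\sum_{i\le k}|\zeta_i||\mathcal C|^i)^2$, where $\zeta$ holds the polynomial's coefficients.

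We instead apply a random quadrature rule to the local fields. Vertices arrive in random order, and the field at a vertex is extrapolated from its predecessors with inverse probability weights (Horvitz and Thompson, 1952). Mathieu and Schudy (2008) use extrapolation along a random order to analyze greedy Max-Cut. The additional step here is to generate two configurations from one shared field. This gives a lower bound on the proposal probability of each individual state.

### 3.2 A TWO-COPY SAMPLER

For $A\subsetneq C$, let $s_{C,A}=|A|!\,(|C|-1-|A|)!/|C|!$. For $x,y\in\mathcal X$, $v\in C$ and $a\in\mathcal X_v$, define
$$g_{C,v}(a)=\sum_{A\subseteq C\setminus\{v\}}s_{C,A}\,\theta_C(x_A,a,y_{C\setminus(A\cup\{v\})}),\qquad h_v=\sum_{C\ni v}g_{C,v}.$$
On an edge, $g_{\{u,v\},v}(a)$ is simply the average of $\theta_{uv}(x_u,a)$ and $\theta_{uv}(y_u,a)$. Let $\sigma_v[h]$ be the distribution on $\mathcal X_v$ proportional to $\nu_v(a)e^{h(a)}$. Finally, put
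$$G(x,y)=\sum_C\sum_{A\subsetneq C}s_{C,A}\,\theta_C(x_A,y_{C\setminus A}),\qquad \mu_x(y)\propto\nu(y)e^{G(x,y)}.$$

The next lemma restates the efficiency of the Shapley value (Shapley, 1953) and the existence of its potential (Hart and Mas-Colell, 1989).

**Lemma 2 (Shared Fields)** *The function $h_v$ does not depend on $x_v$ or $y_v$. Moreover,*
$$\sum_v\big(h_v(x_v)-h_v(y_v)\big)=H(x)-H(y),\qquad \mu_x(y_v\mid y_{V\setminus\{v\}})=\sigma_v[h_v](y_v).$$

**Proof.** The first statement holds by definition. In a uniformly random ordering of $C$, the predecessors of $v$ form the set $A$ with probability $s_{C,A}$. Switch the arguments of $\theta_C$ from $y$ to $x$ in this order. The expected increment at $v$ is $g_{C,v}(x_v)-g_{C,v}(y_v)$, and the increments telescope. This proves the first identity. For the second, the terms of $G$ that involve $y_v$ sum to $h_v(y_v)$. ∎

A *seed* $\omega=(\tau,U)$ consists of $2n$ independent uniform variables $\tau_v,U_v\in(0,1)$. The quadrature rule for $h_v$ is
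$$\hat h_v=\sum_{C\ni v}g_{C,v}\prod_{u\in C\setminus\{v\}}\frac{\mathbf 1\{\tau_u<\tau_v\}}{\tau_v}.\tag{2}$$
It involves only those $x_u,y_u$ with $\tau_u<\tau_v$.

**Algorithm 1: Two-Copy Sampler**

Given $\omega$, visit the vertices in order of increasing $\tau_v$. At vertex $v$:

1. Compute $\hat h_v$ from (2).
2. Let $y_v$ be the $U_v$-quantile of $\sigma_v[\hat h_v]$, for a fixed ordering of $\mathcal X_v$.
3. Draw $x_v\sim\sigma_v[\hat h_v]$ with fresh randomness.

Return $x$.

For a fixed seed, $y$ is a function of $x$. The output distribution is therefore
$$Q_\omega(x)=\prod_v\sigma_v[\hat h_v](x_v).$$
It can be evaluated at any $x$ by running the algorithm with the $x_v$ prescribed. Each clique is used once, at its last vertex, and the $\tau_v$ can be generated in sorted order in linear time. Sampling and evaluation thus take $O(d)$ steps each.

### 3.3 BOUNDING THE IMPORTANCE WEIGHTS

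To measure the error of (2), define for $\emptyset\ne S\subseteq V\setminus\{v\}$ with $|S|\le r-1$
$$D_{v,S}(a)=\sum_{C\supseteq S\cup\{v\}}g_{C,v}(a),\qquad b_{v,S}=D_{v,S}(x_v)-D_{v,S}(y_v),\qquad b_S=\sum_{v\notin S}b_{v,S}.$$

**Definition 1 (Roughness)** *The roughness of $x$ is $K(x)=\mathbb E_{y\sim\mu_x}\Gamma(x,y)$, where*
$$\Gamma(x,y)=\sum_{v,S,a}|D_{v,S}(a)|^p+\sum_{|S|\ge2}|b_S|^p.$$

The coefficients $b_{\{u\}}$ are left out of $\Gamma$. They can be large, and the proof below controls only the sign of their contribution.

**Theorem 2 (Pointwise Domination)** *For every model and every $x\in\mathcal X$,*
$$\mathbb P_\omega\big[Q_\omega(x)\ge\alpha_x\pi(x)\big]\ge\alpha_x,\qquad\text{where }\ \alpha_x=\exp\big(-c_r(1+K(x))/\kappa\big).$$

**Proof.** Fix $x$ and evaluate $Q_\omega(x)$ with a random seed. The resulting pair $(\tau,y)$ has density
$$F(\tau,y)=\prod_v\sigma_v[\hat h_v](y_v),$$
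and $Q_\omega(x)$ is a function of this pair. Put
$$\Delta_v=\hat h_v-h_v,\qquad L=\sum_v\big(\Delta_v(x_v)-\Delta_v(y_v)\big),\qquad\Lambda=\ln\frac{\mu_x(y)}{F(\tau,y)}.$$
The normalizers of the $\sigma_v[\hat h_v]$ cancel in $Q_\omega(x)/F(\tau,y)$. By Lemma 2, this quotient equals $e^L\pi(x)/\pi(y)$. Hence,
$$\frac{Q_\omega(x)}{\pi(x)}=e^{L-\Lambda}\,\frac{\mu_x(y)}{\pi(y)}.\tag{3}$$
We bound these factors under an auxiliary law $\mathbb P'$, under which $\tau$ is uniform and $y\sim\mu_x$ is independent of $\tau$.

*Step 1: the quadrature error.* Let $\xi_{v,S}=\prod_{u\in S}(\mathbf 1\{\tau_u<\tau_v\}/\tau_v-1)$. Expanding (2) gives
$$\Delta_v(a)=\sum_SD_{v,S}(a)\,\xi_{v,S}.$$
Given $\tau_v=t$, the factors of $\xi_{v,S}$ are independent and have mean zero. Their $p$-th absolute moments equal $t^{1-p}(1-t)^p+1-t\le2t^{1-p}$. Therefore,
$$\mathbb E'|\xi_{v,S}|^p\le2^r\int_0^1t^{-(r-1)(p-1)}\,\mathrm dt=2^r/\kappa.\tag{4}$$
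Applying Lemma 1(a) conditionally on $y$ and $\tau_v$ yields
$$\sum_{v,a}\mathbb E'|\Delta_v(a)|^p\le c_rK(x)/\kappa.\tag{5}$$

*Step 2: the term $\Lambda$.* The entropy of $\mu_x$ is at least the sum over $v$ of the conditional entropies of $y_v$ given all other coordinates. (The difference is the dual total correlation, used for Gibbs measures by Austin, 2019.) Neither $h_v$ nor $\hat h_v$ depends on $y_v$, so Lemma 2 gives
$$\mathbb E'\Lambda\le\sum_v\mathbb E'\,\mathrm{KL}\big(\sigma_v[h_v]\,\big\|\,\sigma_v[\hat h_v]\big).$$
Each divergence equals $\ln\mathbb E_ae^{\Delta_v(a)}-\mathbb E_a\Delta_v(a)$ with $a\sim\sigma_v[h_v]$. This is at most $2\|\Delta_v\|_\infty$, and at most $\|\Delta_v\|_\infty^2/2$ by Hoeffding's lemma. It is hence at most $2\|\Delta_v\|_\infty^p$. The negative part of $\Lambda$ has expectation at most $\mathbb E'e^{-\Lambda}=1$. With (5), we obtain
$$\mathbb E'|\Lambda|\le2+c_rK(x)/\kappa.\tag{6}$$

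*Step 3: the term $L$.* Let $\bar\xi_S=\int_0^1\xi_{v,S}\,\mathrm d\tau_v$, which is the same function for all $v\notin S$. It is centered on $S$, while $\xi_{v,S}-\bar\xi_S$ is centered on $S\cup\{v\}$. Since $L=\sum_{v,S}b_{v,S}\xi_{v,S}$ and $\bar\xi_{\{u\}}=\ln(1/\tau_u)-1$, we have $L=L_1+L_2$ with
$$L_1=\sum_ub_{\{u\}}\big(\ln(1/\tau_u)-1\big),\qquad L_2=\sum_{|S|\ge2}b_S\bar\xi_S+\sum_{v,S}b_{v,S}(\xi_{v,S}-\bar\xi_S).$$
At most $r+1$ terms of $L_2$ belong to any one vertex set, and $|b_{v,S}|^p\le2\sum_a|D_{v,S}(a)|^p$. By Jensen's inequality, (4) also holds for $\bar\xi_S$. Lemma 1(a), applied conditionally on $y$, now gives
$$\mathbb E'|L_2|\le1+\mathbb E'|L_2|^p\le1+c_rK(x)/\kappa.\tag{7}$$

Given $y$, the term $L_1$ is a weighted sum of independent centered exponential variables. If its variance is $s^2>0$, its fourth moment is at most $9s^4$. Hölder's inequality shows that $|L_1|$ has conditional mean at least $s/3$, so the positive part of $L_1$ has conditional mean at least $s/6$. Cauchy-Schwarz then gives
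$$\mathbb P'[L_1\ge0\mid y]\ge1/36.\tag{8}$$
This bound is trivial if $s=0$.

*Step 4: change of measure.* By (6), (7) and Markov's inequality, there is $t=c_r(1+K(x))/\kappa$ such that $|\Lambda|>t$ and $|L_2|>t$ each have $\mathbb P'$-probability at most $1/200$. The event $\mu_x(y)<\pi(y)/200$ also has probability at most $1/200$, because $\pi$ sums to one.

Let $\mathcal A$ be the event that $L_1\ge0$ and none of these three events occurs. By (8),
$$\mathbb P'[\mathcal A]\ge1/36-3/200>1/100.$$
On $\mathcal A$, the quotient (3) is at least $e^{-2t}/200$. The true probability of $\mathcal A$ is $\mathbb E'[e^{-\Lambda}\mathbf 1_{\mathcal A}]\ge e^{-t}/100$. Enlarging $c_r$ completes the proof. ∎

In higher-order models, some states can be very rough. They are rare enough to be handled by sampling from $\nu$.

**Lemma 3 (Bounded Roughness)** *For an admissible model with $\|\theta\|_p\le R$, there is a set $\mathcal E\subseteq\mathcal X$ with*
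$$K(x)\le cR^\gamma\quad(x\notin\mathcal E),\qquad\sum_{x\in\mathcal E}\frac{\pi(x)^2}{\nu(x)}\le1.$$
*For $r=2$, one can take $\mathcal E=\emptyset$ and $c=2$.*

**Proof.** If $r=2$, every $S$ is a singleton, and $D_{v,\{u\}}=g_{\{u,v\},v}$ on edges. Convexity gives $\Gamma\le2\|\theta\|_p^p$.

Now let the model be centered. Draw $x,y$ independently from $\nu$, and put $w_u=(x_u,y_u)$. Every function $\theta_C(x_A,y_{C\setminus A})$ is centered on $C$ in these variables.

Given $w_{S\cup\{v\}}$, the summand $g_{C,v}(a)$ of $D_{v,S}(a)$ is centered on $C\setminus(S\cup\{v\})$. It is bounded by $\max_{x_C:x_v=a}|\theta_C(x_C)|$. Likewise, for $|S|\ge2$ and given $w_S$, the contribution of $C$ to $b_S$ is centered on $C\setminus S$ and bounded by $2r\|\theta_C\|_\infty$.

In both cases, the centering sets have size at most $r-2$, and distinct cliques give distinct sets. Each clique occurs for at most $r2^r$ choices of $(v,S)$. Lemma 1(b) with exponent $pj$ and the triangle inequality thus give
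$$\|\Gamma\|_{L^j}\le cR^pj^{(r-2)(p-1)}\qquad(j\ge2).\tag{9}$$

The contribution of $C$ to $G$ is centered on $C$ and bounded by $r\|\theta_C\|_\infty$. By Lemma 1(c), we can choose $j=c_1\rho\ge2$ such that
$$\mathbb Ee^{2G}\le e^j,\qquad\mathbb Ee^{4H}\le e^j.$$
Every term of $G$ contains a coordinate of $y$, so $\mathbb E_yG(x,y)=0$. By Jensen's inequality, the normalizer of $\mu_x$ is at least one, and $\mu_x\le\nu e^{G}$. Consequently,
$$\mathbb E_\nu K^j\le\mathbb E[e^G\Gamma^j]\le e^{j/2}\|\Gamma\|_{L^{2j}}^j.$$
Since $\kappa+(r-2)(p-1)=2-p$, we have $R^p\rho^{(r-2)(p-1)}=R^\gamma$. So (9) implies $\|K\|_{L^j}\le c_2R^\gamma$.

The set $\mathcal E=\{K>ec_2R^\gamma\}$ has $\nu(\mathcal E)\le e^{-j}$ by Markov's inequality. Finally, $Z\ge e^{\mathbb EH}=1$, and hence
$$\sum_{x\in\mathcal E}\frac{\pi(x)^2}{\nu(x)}\le\mathbb E[e^{2H}\mathbf 1_{\mathcal E}]\le\big(\mathbb Ee^{4H}\cdot\nu(\mathcal E)\big)^{1/2}\le1.\qquad∎$$

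### 3.4 THE ESTIMATOR

By Theorem 2 and Lemma 3, there is $\alpha=e^{-cR^\gamma}$ such that
$$\mathbb P_\omega[Q_\omega(x)\ge\alpha\pi(x)]\ge\alpha\qquad\text{for all }x\notin\mathcal E.\tag{10}$$
For $r=2$, the constant is $c=O(1/(2-p))$. We mix many seeds and add $\nu$ as a defensive component (Hesterberg, 1995).

**Algorithm 2: Two-Copy Quadrature**

1. Set $M=\lceil8\alpha^{-1}\ln(32/\epsilon)\rceil$ and $N=\lceil192\,\alpha^{-2}\epsilon^{-2}\rceil$.
2. Draw independent seeds $\omega_1,\dots,\omega_M$, and let $Q=\frac12\nu+\frac1{2M}\sum_iQ_{\omega_i}$.
3. Draw $x^1,\dots,x^N$ independently from $Q$.
4. For a given $\psi:\mathcal X\to[0,1]$, return
$$\hat Z_\psi=\frac1N\sum_{l=1}^N\frac{\nu(x^l)e^{H(x^l)}}{Q(x^l)}\,\psi(x^l).$$

**Proof of Theorem 1.** We show that
$$\mathbb P\big[|\hat Z_\psi/Z-\mathbb E_\pi\psi|>\epsilon\big]\le1/4.\tag{11}$$
Let $\mathcal B$ be the random set of states $x\notin\mathcal E$ for which fewer than $\alpha M/2$ seeds satisfy $Q_{\omega_i}(x)\ge\alpha\pi(x)$. By (10) and the Chernoff bound,
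$$\mathbb E\,\pi(\mathcal B)\le e^{-\alpha M/8}\le\epsilon/32.$$
Outside $\mathcal B\cup\mathcal E$, we have $Q\ge\alpha^2\pi/4$. On $\mathcal E$, we use $Q\ge\nu/2$ and Lemma 3. Together,
$$\sum_{x\notin\mathcal B}\frac{\pi(x)^2}{Q(x)}\le4\alpha^{-2}+2\le6\alpha^{-2}.$$

Split $\psi$ into its parts on and off $\mathcal B$. Given the seeds, each part is estimated without bias. Off $\mathcal B$, Chebyshev's inequality bounds the probability of an error above $\epsilon/2$ by $24/(\alpha^2N\epsilon^2)\le1/8$. On $\mathcal B$, the expected absolute error is at most $2\,\mathbb E\,\pi(\mathcal B)\le\epsilon/16$, so Markov's inequality gives the bound $1/8$ again. This proves (11).

One run takes $O(NMd)$ steps. Take $\psi=1$, and let $\hat Z$ be the median of $O(\ln(1/\delta))$ independent runs. ∎

**Corollary 1 (Euclidean Norm)** *For pairwise models with $\|\theta\|_2\le R$ and $d\ge3$, the same guarantee is achieved in $d^{O(R^2)}\epsilon^{-2}\ln(1/\epsilon)\ln(1/\delta)$ steps.*

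**Proof.** Take $p=2-1/\ln d$. Then $\|\theta\|_p\le d^{1/p-1/2}R\le\sqrt e\,R$. ∎

For Ising models, a bound of this form already follows from Koehler et al. (2022).

## 4 APPROXIMATE ML ESTIMATION

Let $\phi$ be the vector of clique-state indicators, and let $\tilde\phi$ be its average over the data. Up to a known term, the average log-likelihood and its gradient are
$$\ell(\theta)=\langle\theta,\tilde\phi\rangle-\ln Z,\qquad\nabla\ell(\theta)=\tilde\phi-\mathbb E_\pi\phi.$$
Both can be estimated from the same samples.

**Corollary 2 (Marginal and Log-Likelihood Error)** *Under the assumptions of Theorem 1, $e^{cR^\gamma}d\,\epsilon^{-2}\ln(1/\epsilon)\ln(d/\delta)$ steps suffice to compute $\hat\ell$ and $\hat\phi$ such that, with probability at least $1-\delta$,*
$$|\hat\ell-\ell(\theta)|\le2\epsilon,\qquad\|\hat\phi-\mathbb E_\pi\phi\|_\infty\le4\epsilon.$$

**Proof.** Run Algorithm 2 for $\psi=1$ and all $\psi=\phi_i$ at once. This adds $O(d)$ steps per sample. Take coordinate-wise medians over $O(\ln(d/\delta))$ runs. By (11) and a union bound, all medians are within $\epsilon Z$ of their targets with probability at least $1-\delta$.

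Set $\hat\ell=\langle\theta,\tilde\phi\rangle-\ln\hat Z_1$ and $\hat\phi_i=\hat Z_{\phi_i}/\hat Z_1$. The errors are at most $-\ln(1-\epsilon)\le2\epsilon$ and $2\epsilon/(1-\epsilon)\le4\epsilon$. ∎

The log-likelihood bound of Piatkowski and Morik (2018, Theorem 6) applies only when their estimate of $Z$ is positive. Here, positivity holds by construction.

## 5 OPTIMALITY

Three questions about Theorem 1 remain:

**Q1** Can the factor $e^{O(R^\gamma)}$ be reduced?

**Q2** Can the range of $p$ be extended?

**Q3** Must the degree of the polynomial in Corollary 1 grow with $R$?

All complexity hypotheses below refer to bounded-error randomized algorithms. For a simple graph with $m$ edges and no isolated vertices, let $T(s)=-\sum_{uv\in E}s_us_v$ with $s_u\in\{\pm1\}$. *Gap Max-Cut* asks, given $t_*\in[-m,m]$, to distinguish
$$\max T\ge t_*\qquad\text{from}\qquad\max T\le t_*-\eta m.$$
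For some constant $\eta>0$, this problem is NP-hard, and it has no $2^{o(m)}$-time algorithm under Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). These facts follow from the PCP theorem (Arora et al., 1998) and the linear-size reductions of Papadimitriou and Yannakakis (1991).

Under ETH, which Gap-ETH implies, $k$-Clique on $q$ vertices has no $f(k)q^{o(k)}$-time algorithm for any computable $f$ (Chen et al., 2006).

**Theorem 3 (Lower Bounds)** *Fix $r\ge2$ and $p\ge1$. Consider approximating $Z$ within a factor 2 for models with $\|\theta\|_p\le R$.*

*(a) If $p<r/(r-1)$, Gap-ETH excludes runtime $e^{o(R^\gamma)}d^{O(1)}$, even for centered binary models.*

*(b) If $p\ge r/(r-1)$ and $(r,p)\ne(2,2)$, the problem is NP-hard for some constant $R$, even for centered binary models.*

*(c) If $r=p=2$, ETH excludes runtime $f(R)\,d^{o(R^2)}$ for every computable $f$, when the state spaces and $\nu$ are arbitrary.*

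For $r=2$, parts (a) and (b) use the familiar encodings of Max-Cut (cf. Jain et al., 2019). The remaining cases use auxiliary spins that amplify small parameters.

**Proof of (a), and of (b) for $r\ge3$.** Take a Gap Max-Cut instance with $m\ge20r^2$, and add spins $z\in\{\pm1\}^N$ with $N\ge m$. Let $e_j(z)$ be the average of $\prod_{i\in A}z_i$ over all $j$-subsets $A$, with $e_0=1$. For uniform $\nu$, $\beta=10/\eta$ and $\lambda=20(\beta+1)$, put
$$H(s,z)=\beta\,T(s)\,e_{r-2}(z)+\lambda Ne_r(z).$$
This model is centered and has order $r$. Its partition function is $Z=\mathbb E_se^{\Phi(T(s))}$, where
$$\Phi(t)=\ln\mathbb E_z\exp\big(\beta te_{r-2}(z)+\lambda Ne_r(z)\big).$$
The value $\Phi(t)$ is computable in polynomial time, since the integrand depends only on the mean $\bar z$.

We claim that $\Phi'(t)\ge\beta/2$ for $|t|\le m$. Comparing sampling with and without replacement gives $|e_j-\bar z^j|\le r^2/N\le0.05$ for $j\le r$. So $e_r\ge0.9$ implies $\bar z^{r-2}\ge\bar z^r\ge0.85$, and hence $e_{r-2}\ge0.8$.

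Relative to the all-ones state, a state with $e_r<0.9$ has weight at most $e^{2\beta m-\lambda N/10}\le e^{-2N}$. Such states have total probability at most $2^Ne^{-2N}\le0.1$ under the tilted measure. Thus $\Phi'(t)\ge\beta(0.9\cdot0.8-0.1)\ge\beta/2$.

The graph has at most $2m$ vertices. The two cases of the gap problem therefore give
$$Z\ge2^{-2m}e^{\Phi(t_*)}\qquad\text{and}\qquad Z\le e^{\Phi(t_*)-5m},$$
which a factor-2 approximation distinguishes. Counting monomials gives
$$\|\theta\|_p^p=2^r\Big[\beta^pm\tbinom N{r-2}^{1-p}+(\lambda N)^p\tbinom Nr^{1-p}\Big]=O\big(mN^{-(r-2)(p-1)}+N^\kappa\big),$$
where $\kappa=r-(r-1)p$ as before.

For (a), take $N=\lceil m^{1/(2-p)}\rceil$. Both terms are $O(N^\kappa)$, so we can choose $R$ with $R^\gamma=\Theta(N^{2-p})=\Theta(m)$. For (b) with $r\ge3$, we have $\kappa\le0$ and $(r-2)(p-1)\ge1/2$. The choice $N=m^2$ then bounds the norm by a constant. In both cases, $d$ is polynomial in $m$.

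**Proof of (b) for $r=2$.** Here $p>2$. Replace each vertex $u$ by $N$ uniform spins with mean $\bar z_u$, and let $H=-\beta N\sum_{uv\in E}\bar z_u\bar z_v$. Then $\|\theta\|_p^p=4m\beta^pN^{2-p}\le1$ for a polynomially large $N$. By multilinearity, $\max H=\beta N\max T$. Also,
$$\max H-2mN\ln2\le\ln Z\le\max H.$$
The gap in $\max H$ is $10mN$, so the approximation decides the instance.

**Proof of (c).** Take a $k$-Clique instance on $[q]$ with at least one edge. For $1\le i<j\le k$, introduce one variable $(a_{ij},a_{ji})$ ranging over the ordered pairs of adjacent vertices. Put
$$A_i=\sum_{j\ne i}a_{ij},\qquad P(a)=(k-1)\sum_{i\ne j}a_{ij}^2-\sum_iA_i^2=\sum_i\ \sum_{\substack{j<j'\\ j,j'\ne i}}(a_{ij}-a_{ij'})^2.$$
The non-negative integer $P(a)$ vanishes for some $a$ if and only if a $k$-clique exists.

Set $\lambda=\lceil k^2\ln q\rceil+k+3$, $B=kq^2$, $\chi=2\lambda B^2$, $N=\chi^4$ and $\beta=1-1/\chi$. Give $a$ the product base measure proportional to $\exp(-\lambda(k-1)\sum_{i\ne j}a_{ij}^2)$. For each $i$, add $N$ uniform spins, and let $Y_i$ be their sum divided by $\sqrt N$. Define
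$$H=\sum_i\Big(\frac\beta2(Y_i^2-1)+\frac{A_iY_i}B\Big).$$
This model is pairwise, with $d=(kq)^{O(1)}$ and $\|\theta\|_2^2\le2k+2k^2q^4/B^2=2k+2$.

For $t=A_i/B\in[0,1]$ and $X\sim\mathcal N(t,\beta)$, Gaussian integration gives
$$\mathbb Ee^{\beta Y_i^2/2+tY_i}=\mathbb E\cosh(X/\sqrt N)^N,\qquad\mathbb Ee^{X^2/2}=\sqrt\chi\,e^{\lambda A_i^2}.$$
After tilting by $e^{X^2/2}$, the variable $X$ has law $\mathcal N(\chi t,\chi\beta)$ and fourth moment at most $10\chi^4$. Use $u^2/2-u^4/12\le\ln\cosh u\le u^2/2$ and Jensen's inequality under this tilt. The ratio of the first expectation to the second then lies in $[e^{-1},1]$.

Hence, for an explicitly computable $Z_0$,
$$e^{-k}\sum_ae^{-\lambda P(a)}\le Z/Z_0\le\sum_ae^{-\lambda P(a)}.$$
If a clique exists, then $Z/Z_0\ge e^{-k}$. Otherwise, $Z/Z_0\le q^{k^2}e^{-\lambda}\le e^{-k-3}$. A factor-2 approximation thus decides $k$-Clique with $R^2=2k+2$. ∎

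Centering cannot be dropped from Theorem 1 when $r\ge3$ and $p>1$. Given any pairwise model, add $N$ binary dummy vertices $i$, and replace each $\theta_{uv}$ by $N$ copies of $\theta_{uv}/N$ on the cliques $\{u,v,i\}$. This preserves $Z$, while the $\ell_p$-norm decays like $N^{1/p-1}$.

## 6 CONCLUSION

For admissible models of order $r$, a bound on $\|\theta\|_p$ gives linear-time approximate inference on every graph whenever $p<r/(r-1)$. The price is a factor $\exp(O(\|\theta\|_p^\gamma))$ with $\gamma=p(2-p)/(r-(r-1)p)$. Under randomized Gap-ETH, both the threshold and the exponent are exact. The results are theoretical. We have not optimized the constants or evaluated the estimator empirically, and continuous state spaces are not covered.
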